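# THE NUMBER OF REPLICATIONS NEEDED FOR CORE EQUIVALENCE IN NETWORK AND LINEAR PROGRAMMING GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kalai and Zemel proved that if each player owns one arc of unit capacity, every core allocation of a network game comes from an optimal dual solution. This theorem is extended to linear programming games with integer constraints and real profits in which each player's feasible set is bounded and contains zero. If no player can trade more than $b$ units, the subdeterminants are at most $\Delta$, and the set of dual payoffs has dimension $k$, then the core of the $r$-fold replica equals that set for all $r\ge\Delta b^{k+1}$. For networks $\Delta=1$, and the Kalai–Zemel theorem is the case $b=1$. The bound is attained for all positive integers $\Delta,b$ and all $k\ge0$. For networks with arc profits, and with $b,k,r$ fixed, testing core membership in the replica is polynomial if $r\ge b^{k+1}$ and coNP-complete otherwise.

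## INTRODUCTION

When a transportation or production system has several owners, there are two standard ways to divide its profit. One is to price the capacities by an optimal dual solution and pay each owner the value of his holdings. The other is to accept any division that no group of owners can improve upon, that is, any point of the core. Kalai and Zemel [9] showed that, for a broad class of linear programs, divisions of the first kind always lie in the core. Their main theorem on networks (Theorem 3 of [9]) gives the converse for *simple* networks, in which each player owns one arc of capacity one. Shapley and Shubik [17] had found the same coincidence in assignment games. We call it *core equivalence*.

Core equivalence is easily lost: an example in [9] shows that one arc of capacity two can destroy it. It tends to return when the owners face competition. Following Debreu and Scarf [4], one may replace each player by $r$ identical copies. Owen [12] showed that the cores of linear production games then shrink to the set of dual payoffs, and reach it at a finite $r$ in the nondegenerate case. Rosenmüller [14] studied equivalence for such games with sufficiently many players of each type.

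The work closest to ours is that of Samet and Zemel [15]. They gave necessary and sufficient conditions for equivalence, both without replication and after finitely many replications. In particular, some finite $r$ suffices when the constraints are rational. No single $r$ works for all games, even within the generalized assignment markets of Massó and Neme [11]. Other extensions of the unreplicated theorem concern zero-one constraint matrices [5, 6, 15] or add public arcs to simple networks [10, 13]. Barman and Echenique [2] give quantitative results on approximate equivalence for strongly concave utilities.

In this paper we determine the exact number of replications needed in the worst case, which to our knowledge has not been done before. For games with integer constraints and bounded individual feasible sets containing zero, it is
$$\Delta\, b^{\,k+1}.$$
Here $b$ bounds the amount one player can trade with the others, $\Delta$ bounds the subdeterminants, and $k$ is the dimension of the set of dual payoffs. Given these three numbers, the profits, the number of players and the size of the program play no role. At $\Delta=b=1$ the formula gives $r=1$, which contains the theorem of Kalai and Zemel. The proof first uses Helly's theorem to reduce to deviations by $k+1$ players, and then shows that each of them contributes one factor $b$ to a determinant.

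For networks the same number is also a computational threshold. Core membership is known to be coNP-complete for general flow games [7] and for matching games with capacities three [3]. We show that it is coNP-complete for every fixed $r<b^{k+1}$. Thus, unless P = NP, these classes of networks have a polynomial core test exactly when dual prices describe all their cores.

The paper proceeds as follows. Section II defines the games and their replicas. Section III proves the main theorem and two variants, one using only the amounts actually traded and one allowing unequal numbers of copies. Section IV treats networks. Section V contains the lower bounds and the complexity theorem, and Section VI gives examples. Standard facts on polyhedra, duality and total unimodularity are taken from [16].

## II. Replicas and Dual Payoffs

Let $N=\{1,\dots,n\}$. Player $i$ controls a vector $y^i$, has a real profit vector $c^i$, and is described by integer matrices $A^i,B^i$ and an integer vector $h^i$. As in [9], the worth of a coalition $S$ is
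$$V(S)=\max\Big\{\sum_{i\in S}c^iy^i:\ A^iy^i\le h^i\ (i\in S),\ \ \sum_{i\in S}B^iy^i\le0\Big\}.\tag{1}$$
The rows of $A^i$ are *private* and the other rows are *common*. An equation is written as two opposite inequalities. **Throughout, each set $Y^i=\{y^i:A^iy^i\le h^i\}$ is assumed to be bounded and to contain $0$.** The core consists of the allocations of $V(N)$ that pay every coalition $S$ at least $V(S)$.

Let $M$ be the constraint matrix of (1) for $S=N$. Let $H$ be the matrix whose $i$-th column is $h^i$ in the private rows of player $i$ and zero elsewhere. Put
$$K=\{(t,y):\ t\ge0,\ My\le Ht\},\qquad F(t)=\max\{cy:(t,y)\in K\}.$$
The private rows say that $y^i\in t_iY^i$. This is true also for $t_i=0$, because $Y^i$ is bounded. By convexity, a coalition containing $t_i$ copies of each player $i$ is therefore worth $F(t)$. We call $t$ its *profile*. Fractional profiles correspond to the fuzzy coalitions of Aubin [1].

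For a positive integer vector $m$, let $V^m$ be the game with $m_i$ copies of player $i$, and let
$$D(m)=\{uH:\ u\ge0,\ uM=c,\ uHm=F(m)\}.$$
The optimal dual solutions of the program of $V^m$ yield exactly the allocations that pay $p_i$ to every copy of $i$, for some $p\in D(m)$. Indeed, once the multipliers of the common rows are fixed, the private multipliers of all copies of $i$ solve the same minimization problem. By weak duality,
$$t\cdot p\ge F(t)\qquad\text{for all }t\ge0,\ p\in D(m),\tag{2}$$
so these allocations lie in the core. This is Theorem 2 of [9]. We say that $V^m$ has *core equivalence* if its core contains nothing else.

The *$r$-fold replica* is the game $V^{r\mathbf 1}$. Its dual set $D=D(\mathbf 1)$ does not depend on $r$, and we write
$$k=\dim D\le n-1.$$
The usual equal treatment argument [4, 12] applies. Every coalition of profile $\mathbf 1$ belongs to a partition of the players into $r$ such coalitions, so a core allocation pays it exactly $F(\mathbf 1)$. Exchanging two copies of a player shows that they are paid equally. The core of the replica may thus be identified with
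$$C_r=\{x\in\mathbb R^n:\ \mathbf 1\cdot x=F(\mathbf 1),\ \ t\cdot x\ge F(t)\text{ for all }t\in\{0,\dots,r\}^n\}.$$
We have $C_1\supseteq C_2\supseteq\dots\supseteq D$, and $C_1$ is the core of $V$.

## III. Linear Programming Games with Core Equivalence

A player affects the others only through his *trade* $B^iy^i$. To measure trades, fix an integer matrix $W$ whose column space contains all of them. Its columns are the *unit trades*. Put
$$\|a\|=\min\Big\{\sum_j|\lambda_j|:\ W\lambda=a\Big\},\qquad b_i=\max\Big\{1,\ \max_{y^i\in Y^i}\|B^iy^i\|\Big\}.$$
We call $b_i$ the *volume* of player $i$. A hat on a vector or matrix indexed by the common rows means that it is extended by zeros to the private rows. Let $\Delta$ be the largest absolute value of a minor of $[M\ \hat W]$, where the empty minor counts as $1$.

The results hold for every choice of $W$. If $W$ is the identity, $\|\cdot\|$ is the $\ell_1$ norm and $\Delta$ is the largest subdeterminant of $M$. For networks a better choice is made in Section IV.

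**Lemma 1.** *Let $a_1,\dots,a_l$ be trades. A square submatrix of $[M\ \hat a_1\cdots\hat a_l]$ that uses exactly the added columns $j\in J$ has determinant at most $\Delta\prod_{j\in J}\|a_j\|$ in absolute value.*

**Proof.** Write $a_j=W\lambda^j$, where $\lambda^j$ has $\ell_1$ norm $\|a_j\|$, and expand the determinant linearly in each added column. Each resulting determinant either has a repeated column or is, up to sign, a minor of $[M\ \hat W]$. The absolute values of the coefficients sum to $\prod_{j\in J}\|a_j\|$. ∎

**Lemma 2.** *Let $(t,y)\in K$, and let $t_j>0$ for all $j\in J$. Let $Z$ be a square submatrix of $[M\ H]$ formed from all columns of $M$, the columns $J$ of $H$, and rows in which $My\le Ht$ is tight. Then $|\det Z|\le\Delta\prod_{j\in J}b_j$.*

**Proof.** For $j\in J$, the vector $\bar y^j=y^j/t_j$ belongs to $Y^j$. Subtract from column $j$ of $H$ the combination, with coefficients $\bar y^j$, of player $j$'s columns of $M$. This leaves $\det Z$ unchanged. The new column vanishes in the selected private rows of $j$, since they are tight. It vanishes in all other private rows, and it equals $-B^j\bar y^j$ in the common rows. Now apply Lemma 1. ∎

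The next proposition shows that an efficient allocation outside $D$ can be blocked by reducing the participation of only $k+1$ players. It uses Helly's theorem [8]: if finitely many convex subsets of a $k$-dimensional affine space have no common point, then some $k+1$ or fewer of them have no common point.

**Proposition 1.** *Let $\mathbf 1\cdot x=F(\mathbf 1)$ and $x\notin D$. Then there is a set $I$ of at most $k+1$ players for which the program*
$$\max\{cy-t\cdot x:\ (t,y)\in K,\ \ t_i\le1\ (i\in I),\ \ t_i=1\ (i\notin I)\}\tag{3}$$
*has a positive value.*

**Proof.** Let $D_i=\{p\in D:p_i\ge x_i\}$. A point common to all the $D_i$ would satisfy $p\ge x$ and $\mathbf 1\cdot p=\mathbf 1\cdot x$, and would thus equal $x$. So there is no such point. By Helly's theorem, $\bigcap_{i\in I}D_i=\emptyset$ for some $I$ with $|I|\le k+1$.

Substitute $s=\mathbf 1-t$ in (3) and add $F(\mathbf 1)$ to the objective. The program becomes
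$$\max\{cy+s\cdot x:\ My+Hs\le H\mathbf 1,\ \ 0\le s_i\le1\ (i\in I),\ \ s_i=0\ (i\notin I)\}.$$
Suppose its value does not exceed $F(\mathbf 1)$. Then $s=0$, together with an optimal solution for $V(N)$, is optimal. By complementary slackness, the multipliers of the constraints $s_i\le1$ vanish in an optimal dual solution. Hence there is $u\ge0$ with
$$uM=c,\qquad uH\mathbf 1=F(\mathbf 1),\qquad (uH)_i\ge x_i\quad(i\in I).$$
Then $uH\in\bigcap_{i\in I}D_i$, a contradiction. ∎

We can now prove the main theorem.

**Theorem 1.** *Number the players so that $b_1\ge b_2\ge\dots\ge b_n$. Then*
$$C_r=D\qquad\text{for every }\ r\ge\Delta\,b_1b_2\cdots b_{k+1}.$$
*In particular, if all volumes are at most $b$, every $r\ge\Delta b^{k+1}$ gives core equivalence.*

**Proof.** Suppose that $x\in C_r\setminus D$, and take $I$ from Proposition 1. The feasible set of (3) is a polytope, so it has a vertex $(t,y)$ with $cy>t\cdot x$. Let $J=\{i:0<t_i<1\}$, a subset of $I$.

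Fix the coordinates $t_i$, $i\notin J$, at their values $0$ or $1$. Since $(t,y)$ is a vertex, $(t_J,y)$ is the unique solution of the equations given by the tight rows of
$$My-H_Jt_J\le H_{N\setminus J}\,t_{N\setminus J}.$$
Choose a nonsingular square subsystem of these equations, and let $\delta$ be the absolute value of its determinant. All its data are integers, so $\delta t$ is an integer vector by Cramer's rule. By Lemma 2,
$$1\le\delta\le\Delta\prod_{j\in J}b_j\le r.$$
Thus $\delta t\in\{0,\dots,r\}^n$. But $F(\delta t)\ge\delta\,cy>\delta t\cdot x$, contrary to $x\in C_r$. ∎

**Remark 1.** Let $y_*$ be optimal for $V(N)$, and let $u^0$ be the multipliers of the common rows in an optimal dual solution. Complementary slackness gives $p_i=c^iy_*^i-u^0B^iy_*^i$. Hence $k$ is at most the rank of the trades $B^iy_*^i$, and so at most the number of goods exchanged, however many players there are.

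A player may have a large volume and use little of it. When $\Delta=1$, only the used part matters, at a small cost in the bound. In this case $M$ is totally unimodular, so integer optimal solutions exist.

**Theorem 2.** *Let $\Delta=1$. Suppose that $V(N)$ has an integer optimal solution $y_*$ with $\|B^iy_*^i\|\le\beta$ for all $i$, where $\beta$ is a positive integer. Then $C_r=D$ for every $r\ge\beta^{k+1}+\beta^k$.*

**Proof.** Suppose that $x\in C_r\setminus D$, and take $I$ from Proposition 1. Let $a_i=B^iy_*^i$, let $R$ be the integer matrix with columns $\hat a_i$, $i\in I$, and let $\sigma=H\mathbf 1-My_*$. The vector $\sigma$ is nonnegative and integer.

Given a number $\rho$, a vector $d$, and $s\in\mathbb R^I$ extended by zeros, put
$$t=\rho\mathbf 1-s,\qquad y^i=t_iy_*^i+d^i.$$
Direct substitution gives
$$(Ht-My)_\ell=\begin{cases}t_i\sigma_\ell-(Md-Rs)_\ell&\text{if $\ell$ is a private row of $i$,}\\ \rho\,\sigma_\ell-(Md-Rs)_\ell&\text{if $\ell$ is a common row.}\end{cases}\tag{4}$$
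Since $cy_*=\mathbf 1\cdot x$, we also have
$$cy-t\cdot x=cd+\sum_{i\in I}s_i(x_i-c^iy_*^i).$$
Call this linear function $\varphi(d,s)$. It does not depend on $\rho$.

Write a feasible solution of (3) with positive value in this form, with $\rho=1$. We obtain $(d_0,s_0)$ with $s_0\ge0$ and $\varphi(d_0,s_0)>0$, such that $(Md_0-Rs_0)_\ell\le0$ whenever $\sigma_\ell=0$.

Consider the cone of all $(d,s)$ with $s\ge0$ for which $Md-Rs$ is nonpositive in the rows where $Md_0-Rs_0$ is nonpositive, and nonnegative in the other rows. The sets $Y^i$ are bounded, so $M$ has full column rank and this cone is pointed. Hence $\varphi$ is positive on one of its extreme rays.

That ray spans the kernel of a set of independent rows of
$$\Lambda=\begin{pmatrix}M&-R\\0&\mathrm{Id}\end{pmatrix}.$$
It is generated by the integer vector $(d,s)$ of suitably signed maximal minors of those rows. By Laplace expansion, the product of any row of $\Lambda$ with $(d,s)$ is, up to sign, the determinant obtained by appending that row to them. Expand such a determinant along its rows from $(0\ \ \mathrm{Id})$. What remains is zero or, up to sign, a minor of $[M\ R]$ that omits the corresponding columns of $R$. Lemma 1 therefore gives
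$$0\le s_i\le\beta^k,\qquad |(Md-Rs)_\ell|\le\beta^{k+1}.$$

Now form $(t,y)$ from this $(d,s)$ with $\rho=\beta^{k+1}+\beta^k$. Then $t$ is integer and $\beta^{k+1}\le t_i\le\rho\le r$. The expression (4) is nonnegative: by the sign conditions if $\sigma_\ell=0$, and by the last bound if $\sigma_\ell\ge1$. So $(t,y)\in K$ and $F(t)-t\cdot x\ge\varphi(d,s)>0$, a contradiction. ∎

We turn to games with unequal numbers of copies. These need not be replicas of any smaller game, and equal treatment is no longer automatic. For $m=\mathbf 1$, the next proposition is essentially the zero-one argument of [9, 15].

**Proposition 2.** *Suppose that the cone $K$ is generated by vectors $(t,y)$ such that $t$ is integer and, for each $i$, either $t_i<m_i$ or $t_i\le1$. Then $V^m$ has core equivalence.*

**Proof.** Take a core allocation, and let $\bar x_i$ be the average payoff to the copies of $i$. If $(t,y)$ is a generator, then $t\le m$, and every coalition of profile $t$ is paid at least $cy$. Averaging over these coalitions gives $t\cdot\bar x\ge cy$. This inequality therefore holds on all of $K$.

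By Farkas' lemma there is $u\ge0$ with $uM=c$ and $uH\le\bar x$. Since $uHm\ge F(m)=m\cdot\bar x$ and $m$ is positive, we get $\bar x=uH\in D(m)$.

It remains to show that copies are paid equally. Let $y_*$ attain $F(m)$, and write $(m,y_*)$ as a positive combination of generators. Since $m\cdot\bar x=cy_*$, each generator $(t,y)$ used satisfies $t\cdot\bar x=cy$. Every coalition of its profile is then paid exactly $cy$. If $m_i\ge2$, one of these generators has $1\le t_i<m_i$. For any two copies of $i$, there are two coalitions of this profile that differ only by exchanging those copies. So the two copies have the same payoff. ∎

**Theorem 3.** *Let $T_i=\Delta\prod_{j\ne i}b_j$. If for each $i$ either $m_i>T_i$ or $T_i=1$, then $V^m$ has core equivalence.*

**Proof.** In $K$, $t=0$ implies $y=0$, so $K$ is pointed. Take an extreme ray and let $J$ be the support of its $t$-part. In the variables $(y,t_J)$, the ray spans the kernel of a set of independent tight rows of $[M\ \ {-H_J}]$. It is generated by the integer vector of their signed maximal minors. The minor giving $t_i$ uses all columns of $M$ and the columns $J\setminus\{i\}$ of $H$. Hence $t_i\le T_i$ by Lemma 2, and Proposition 2 applies. ∎

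## IV. Networks with Arbitrary Ownership

Consider a directed network with a source and a sink, called the terminals. Each arc $e$ has a positive integer capacity $\kappa_e$, a real profit per unit of flow, and an owner. A player may own many arcs. Flow is conserved at the nonterminal nodes. As in the arc-flow program (9)–(12) of [9], flow around cycles is permitted.

Call a nonterminal node *private* if all its arcs have the same owner, and *shared* otherwise. A player's private rows are his constraints $0\le y_e\le\kappa_e$ and the conservation equations at his private nodes. The common rows are the conservation equations at the shared nodes. This classification does not change the linear program, so $D$ is the usual set of payoffs obtained from optimal arc prices.

As unit trades we take the shipments of one unit between two shared nodes, or between a shared node and a terminal. Apart from repeated rows, signs and unit rows, $[M\ \hat W]$ is then a submatrix of the incidence matrix of a directed graph. Hence $\Delta=1$.

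A unit of flow on one arc produces a trade of norm at most one, so $b_i$ is at most the total capacity owned by $i$. It may be much smaller, because a unit of flow along an entire path of $i$'s arcs also produces a trade of norm at most one. By Remark 1, $k$ is at most the number of shared nodes.

**Theorem 4.** *Consider a network game with integer capacities.*

*(a) If all volumes are at most $b$, and in particular if each player owns at most $b$ units of capacity, then $C_r=D$ for every $r\ge b^{k+1}$.*

*(b) If each player owns one arc, then $C_r=D$ whenever $r$ is at least the largest least common multiple of the capacities of $k+1$ arcs.*

*(c) If each player owns one arc, $L$ is a common multiple of all capacities, and $m_e>L/\kappa_e$ for every arc with $\kappa_e<L$, then $V^m$ has core equivalence.*

**Proof.** Part (a) is Theorem 1 with $\Delta=1$.

For (b), suppose that $x\in C_r\setminus D$, and substitute $\tau_e=\kappa_et_e$ in (3). The constraints become flow conservation and $0\le y_e\le\tau_e\le\kappa_e$, with $\tau_e=\kappa_e$ outside $I$. Their matrix arises from an incidence matrix by successively adding signed unit rows and columns, so it is totally unimodular. Thus $\tau$ is integer at an optimal vertex. If $\delta$ is the least common multiple of the $\kappa_e$, $e\in I$, then $\delta t\in\{0,\dots,r\}^n$ and $F(\delta t)>\delta t\cdot x$, a contradiction.

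For (c), every flow decomposes into simple cycles and simple paths between terminals. Hence $K$ is generated by vectors of two kinds. In the first, $y=0$ and $t$ is a unit vector. In the second, $y_e=L$ and $t_e=L/\kappa_e$ on one such path or cycle, and both vanish elsewhere. Proposition 2 applies. ∎

**Remark 2.** For a simple network, each of the three parts reduces to Theorem 3 of [9], with $r=1$ or $m=\mathbf 1$. Part (a) also gives equivalence without replication when players own large subnetworks of volume one.

## V. Networks Below the Threshold

In this section the source and sink are merged into one terminal $o$. To recover two terminals, let the arcs leaving $o$ start at the source and the arcs entering $o$ end at the sink.

A *paired network* has pairs of players $j^+,j^-$, one of which has index $j=0$. Player $j^+$ owns arcs of total capacity $\gamma_j$, and $j^-$ owns the reverses of these arcs, with the same capacities. All these *paired arcs* have profit $1$. The remaining *free arcs* have capacity $1$ and profit $0$. Nodes joined by a free arc are joined by free arcs in both directions. Unless stated otherwise, each free arc belongs to a separate player.

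It is optimal to saturate the paired arcs and leave the free arcs empty, so $F(\mathbf 1)=2\sum_j\gamma_j$. By complementary slackness, the optimal dual solutions correspond to the node potentials $\pi$ with $\pi(o)=0$ that agree at the ends of each free arc and differ by at most $1$ across each paired arc. A free arc has price zero, and a paired arc $(v,w)$ has price
$$1+\pi(v)-\pi(w)\tag{5}$$
per unit of capacity.

Given $r$, fix $0<\varepsilon<1/r$. Let $x^\varepsilon$ pay $\gamma_0-\varepsilon$ to $0^+$ and $\gamma_0+\varepsilon$ to $0^-$. Let it pay $\gamma_j$ to both members of every other pair $j$, and zero to the remaining players.

For an integer profile $t$, put $z_j=t_{j^+}-t_{j^-}$. Call $t$ *saturating* if a coalition of that profile has a flow saturating all its paired arcs.

**Lemma 3.** *If some saturating profile has $z_0>0$, then $x^\varepsilon\notin D$. Moreover, $x^\varepsilon\notin C_r$ if and only if there is such a profile in $\{0,\dots,r\}^n$.*

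**Proof.** Let $\Gamma(t)=\sum_j\gamma_j(t_{j^+}+t_{j^-})$. Then $t\cdot x^\varepsilon=\Gamma(t)-\varepsilon z_0$, and in particular $\mathbf 1\cdot x^\varepsilon=F(\mathbf 1)$. If $t$ is saturating, $F(t)=\Gamma(t)$. Otherwise $F(t)\le\Gamma(t)-1$, by the integrality of optimal flows. The first claim now follows from (2). The second follows because $\varepsilon z_0<1$ on $\{0,\dots,r\}^n$. ∎

**Theorem 5.** *Let $k\ge0$.*

*(a) For all positive integers $\Delta,b$, there is a game (1) with minors at most $\Delta$, volumes at most $b$ and $\dim D=k$, such that $C_r\ne D$ for all $r<\Delta b^{k+1}$. For $\Delta=1$, it is a network game in which each player owns at most $b$ unit arcs.*

*(b) For every positive integer $\beta$, there is a network game with $\dim D=k$ that satisfies the hypotheses of Theorem 2 and has $C_r\ne D$ for all $r<\beta^{k+1}+\beta^k$.*

*(c) For all positive integers $\kappa_0,\dots,\kappa_k$, there is a network game with one arc per player, capacities in $\{1,\kappa_0,\dots,\kappa_k\}$ and $\dim D=k$, such that $C_r\ne D$ for all $r<\operatorname{lcm}(\kappa_0,\dots,\kappa_k)$.*

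**Proof.** Define a paired network $G(b,k)$ on the nodes $v_{-1}=o,v_0,\dots,v_k$. For $j=0,\dots,k$, player $j^+$ owns one unit arc from $v_{j-1}$ to $v_j$ and $b-1$ further unit arcs from $o$ to $v_j$. The free arcs are $(v_k,o)$ and $(o,v_k)$.

Optimal potentials have $\pi(v_k)=0$, while $\pi(v_0),\dots,\pi(v_{k-1})$ can be chosen freely near zero. By (5), player $j^+$ receives
$$b+\pi(v_{j-1})-b\,\pi(v_j).$$
These payoffs determine the potentials successively, so $\dim D=k$.

For a saturating profile, conservation at $v_j$ reads $z_{j+1}=bz_j$ when $j<k$. At $v_k$, it requires the free arcs to carry a net flow of
$$bz_k=b^{k+1}z_0$$
to $o$. These conditions are also sufficient. Thus saturating profiles with $z_0>0$ exist, and each contains at least $b^{k+1}$ copies of the free arc $(v_k,o)$. Lemma 3 proves (a) for $\Delta=1$.

For general $\Delta$, replace the constraint $y_e\le1$ on that free arc by $\Delta y_e\le1$. This multiplies one row of a totally unimodular matrix by $\Delta$. It does not increase the volumes, and it leaves $D$ unchanged because the arc is empty in our optimal flow. For integer $t$, the value $F(t)$ is now a multiple of $1/\Delta$, so Lemma 3 holds with $\varepsilon<1/(\Delta r)$. At least $\Delta b^{k+1}$ copies of the arc are now needed, which proves (a).

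For (b), take $G(\beta,k)$ and give the free arc $(v_k,o)$ to player $k^-$. The dimension is still $k$, and every trade in our optimal flow has norm at most $\beta$. A saturating profile with $z_0>0$ must have $t_{k^-}\ge\beta^{k+1}$, and hence $t_{k^+}=t_{k^-}+z_k\ge\beta^{k+1}+\beta^k$. Such profiles exist, so Lemma 3 applies.

For (c), use the nodes and free arcs of $G(b,k)$, and let $j^+$ own only an arc $(v_{j-1},v_j)$ of capacity $\kappa_j$. Formula (5) again gives $\dim D=k$. A profile is saturating exactly when the numbers $\kappa_jz_j$ are all equal and the free arcs can carry this amount to $o$. If $z_0>0$, the amount is a positive multiple of $\operatorname{lcm}(\kappa_0,\dots,\kappa_k)$. Apply Lemma 3 once more. ∎

To obtain hardness, we offer the excess flow at $v_k$ other routes, whose use requires solving an integer program. A *block* is a vector that equals $1$, or equals $-1$, on a set of consecutive coordinates and is zero elsewhere.

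**Lemma 4.** *Fix integers $Q>r\ge1$. The following problem is NP-hard. The input is a matrix $E$, each column of which is a sum of at most two blocks with disjoint supports, and positive integers $\omega_\ell$ written in unary. The question is whether some integer vector $z'$ with entries in $[-r,r]$ satisfies*
$$(Ez')_\ell\ge Q-r\omega_\ell\qquad\text{for all rows }\ell.\tag{6}$$

**Proof.** Let $q\in\{1,\dots,r\}$ be congruent to $Q$ modulo $r$. Since $Q>r$, each number $q-r\theta$ with $\theta=0,1,2,\dots$ is a permitted right-hand side.

Take an instance of 3-SAT. For each variable $\xi$, write the inequalities $\xi\ge0$ and $-\xi\ge-1$. For each clause, require that the sum of its unnegated variables minus the sum of its negated variables be at least one minus the number of negated variables. The integer solutions are the satisfying assignments. Transform this system in three steps.

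1. Multiply each inequality by $r$, writing its left side as a sum of at most $3r$ terms $\pm\xi$.
2. Replace each such term by its own new variable $\eta$, and add the inequality $\pm\xi-\eta\ge0$. Every inequality now has the form $\Phi\ge r\alpha$, with $\alpha$ an integer between $-2$ and $1$.
3. Replace each inequality $\Phi\ge r\alpha$ by
$$\Phi+\zeta_1+\dots+\zeta_{r-1}\ge q-r(q-\alpha),\qquad -\zeta_1\ge q,\ \dots,\ -\zeta_{r-1}\ge q,$$
using new variables $\zeta$ for each inequality.

All right-hand sides are permitted, since $q-\alpha\ge0$. The inequalities of Step 3 sum to $\Phi\ge r\alpha$, and those of Step 2 imply the original ones. Hence an integer solution gives a satisfying assignment. Conversely, a satisfying assignment extends to a solution in $[-r,r]$ by taking $\eta=\pm\xi$ and $\zeta=-q$.

Each $\eta$ and each $\zeta$ occurs in two rows, with coefficients $\pm1$. Each row contains at most one original variable $\xi$, with coefficient $\pm1$. Order the rows so that those containing the same $\xi$ with the same sign are consecutive. Every column then has the required form. ∎

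**Theorem 6.** *Fix integers $b\ge1$, $k\ge0$ and $r\ge1$. Consider networks with integer capacities and rational profits in which each player owns at most $b$ units of capacity and $\dim D\le k$. On this class, deciding whether a rational vector belongs to $C_r$ is polynomial if $r\ge b^{k+1}$, and coNP-complete if $r<b^{k+1}$. The same holds if $b$ bounds the volumes instead.*

**Proof.** If $r\ge b^{k+1}$, then $C_r=D$ by Theorem 4(a), and membership in $D$ is a linear feasibility problem. For any $r$, efficiency and a proposed violated coalition constraint can be checked by linear programming, so the problem is in coNP.

Let $r<b^{k+1}$. Then $b\ge2$. Decreasing $k$ only shrinks the class, so we may assume that $b^k\le r<b^{k+1}$. Put $Q=b^{k+1}$, and take an instance of (6) with $\mu$ rows and $\nu$ columns.

Delete the free arcs of $G(b,k)$. Let $w_0=v_k$ and $w_\mu=o$, and add new nodes $w_1,\dots,w_{\mu-1}$. Join $w_{\ell-1}$ to $w_\ell$ by $\omega_\ell$ forward free arcs and $\nu+2$ backward free arcs.

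For each column of $E$, add a new pair of players. For a positive block of that column on rows $\ell,\dots,\ell'$, the $+$ player owns a unit arc from $w_{\ell-1}$ to $w_{\ell'}$. For a negative block he owns the reverse arc. Each new player owns at most $2\le b$ unit arcs. All the nodes $w_\ell$ have potential zero in every optimal dual solution, so $\dim D$ is still $k$.

Write $z'$ for the vector of the numbers $z_j$ belonging to the new pairs. Sum the conservation equations over $w_0,\dots,w_{\ell-1}$, for each $\ell$. This shows that a profile is saturating exactly when $z_j=b^jz_0$ for $0\le j\le k$ and, for every $\ell$, its free arcs can carry the net flow
$$g_\ell=Qz_0-(Ez')_\ell\tag{7}$$
from $w_{\ell-1}$ to $w_\ell$.

If such a profile lies in $\{0,\dots,r\}^n$ and has $z_0\ge1$, then $g_\ell\le r\omega_\ell$, so $z'$ solves (6).

Conversely, let $z'$ solve (6), and put $z_j=b^j\le r$ for $0\le j\le k$. For every pair take $t_{j^\pm}=\max\{\pm z_j,0\}$, and take all $r$ copies of each free arc. Then $-r\nu\le g_\ell\le r\omega_\ell$, so this profile is saturating.

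By Lemma 3 with $\varepsilon=1/(2r)$, we have $x^\varepsilon\notin C_r$ exactly when (6) is solvable. The construction has polynomial size, and Lemma 4 completes the proof. ∎

**Remark 3.** The lower bounds are worst-case statements, and an individual game may reach equivalence earlier. The networks used have profitable cycles. We do not claim that the bounds are exact for the narrower class of pure maximum flow games.

## VI. Examples

**Example 1.** In Example I of [9], an arc of capacity $2$ is in series with two parallel unit arcs, and the objective is maximum flow. The allocation $(1,1,0)$ is in the core but is not dual. Theorem 4(b) gives $C_2=D$. Indeed, one copy of the large arc and two copies of the unpaid arc are worth $2$ and receive only $1$.

The same game can be viewed as $V^m$ for two types, with $m=(1,2)$, volumes $(2,1)$ and $(T_1,T_2)=(1,2)$. It therefore shows that the strict inequalities in Theorems 3 and 4(c) cannot be replaced by weak ones. Adding a third unit arc restores equivalence, although the large arc still has no competitor.

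**Example 2.** The network $G(2,k)$ has $2k+4$ players, each owning at most two unit arcs. By Theorems 4(a) and 5(a), it has $C_r=D$ exactly when $r\ge2^{k+1}$. Allowing a second unit arc per player thus raises the required number of replications from one to a number exponential in the size of the network. For $k=1$, the allocation $x^\varepsilon$ is blocked by one copy of $0^+$, two copies of $1^+$ and four copies of the free arc $(v_1,o)$. They are worth $6$ and receive $6-\varepsilon$.

**Example 3.** Consider a market for $g$ goods with linear valuations, of the kind studied in [11]. Each seller holds at most $b$ units in total, and each buyer has an integer quota of at most $b$ units. Represent each good by a node. A seller owns arcs from the source to these nodes, with his integer holdings as capacities and his reservation prices as costs. A buyer owns arcs from these nodes to a private node, with his valuations as profits, and an arc from that node to the sink. All his arcs have his quota as capacity.

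The volumes are at most $b$, and $k\le g$. Hence $b^{g+1}$ replications make every core allocation dual, whatever the valuations and the number of traders. For $b=1$ the market is an assignment game [17], and no replication is needed.
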